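# CHOOSING THE NUMBER OF PILOT STAGES FOR PLUG-IN BANDWIDTH SELECTION WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation is known to select an asymptotically optimal number of pilot stages for the plug-in bandwidth when the density is smooth and the number of stages is bounded. We remove both restrictions and compare the resulting selector with the best of all bandwidths. Suppose that the pilot and final kernels are Gaussian, that the scale estimate stays away from zero and infinity, and that at least $n^\delta$ stages are allowed for some $\delta>0$. Then, for every square integrable density, the integrated squared error is at most $1.06$ times its minimum over all bandwidths, with probability tending to one. The ratio tends to one on a class of nonsmooth densities for which any fixed bound on the number of stages makes it diverge. It does not tend to one for every density, whatever rule selects the stage. A variant of the selector has the same guarantees and, under the usual conditions for the two-stage selector, attains the relative rate $n^{-5/14}$.

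**Keywords:** Bandwidth selection, cross-validation, nonsmooth density, pilot estimation, plug-in rule.

**AMS Subject Classification:** Primary 62G07, Secondary 62G20.

## 1. Introduction

This paper studies how close the plug-in method can come to the best possible bandwidth when its number of pilot stages is chosen from the data and no smoothness is assumed. It strengthens the main results of Chacón and Tenreiro (2008).

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the real line. Write $R(a)=\int a^2$, $\mu_j(a)=\int x^ja(x)\,dx$ and $a_h(x)=a(x/h)/h$. The kernel estimator and its integrated squared error are

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=R(f_{nh}-f).$$

For even $r$ put $\psi_r=(-1)^{r/2}R(f^{(r/2)})$. When $\psi_4$ is finite, the asymptotically optimal bandwidth is $h_0=c_1(n\psi_4)^{-1/5}$, where $c_1^5=R(K)/\mu_2(K)^2$.

Plug-in selectors rely on the estimators

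$$\hat\psi_r(g)=\frac1{n^2g^{r+1}}\sum_{i,j=1}^nG_\nu^{(r)}\Big(\frac{X_i-X_j}{g}\Big)$$

of Jones and Sheather (1991). Here $G_\nu$ is the Gaussian-based kernel of even order $\nu$ (Wand and Schucany, 1990), and $G_2=\phi$ is the standard normal density. The $\ell$-stage procedure starts from $\tilde\psi_{4+\ell\nu}$, the value of $\psi_{4+\ell\nu}$ at a normal density whose standard deviation is a scale estimate $\hat\sigma$. For $r=4+(\ell-1)\nu,\dots,4+\nu,4$ it computes

$$\hat g_{r,\ell}=\left|\frac{\nu!\,G_\nu^{(r)}(0)}{\mu_\nu(G_\nu)\,n\,\tilde\psi_{r+\nu}}\right|^{1/(r+\nu+1)},\qquad \tilde\psi_r=\hat\psi_r(\hat g_{r,\ell}),\tag{1}$$

and it returns $\hat h_{\mathrm{PI},\ell}=c_1(n\tilde\psi_4)^{-1/5}$. The customary choice is $\nu=\ell=2$ (Sheather and Jones, 1991).

Park and Marron (1992) asked how $\ell$ should be chosen. Chacón and Tenreiro (2008, 2013) proposed cross-validation over $\ell\in\{0,\dots,\mathrm L\}$; we follow the numbering of their 2008 preprint. Their Theorem 2 shows that this choice is asymptotically as good as the best one in that set. It requires a fixed $\mathrm L$, a compactly supported $K$, a tail condition, and a number of bounded derivatives of $f$ that grows with $\mathrm L$. Under those conditions every fixed $\ell\ge1$ in the set is already optimal to first order, so the theorem cannot show a gain from choosing $\ell$.

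The gain should be sought at rough densities, where plug-in rules oversmooth (see Loader, 1999). The plug-in optimality results that we know of do not reach such densities; the recent one of Kabgani and Lotfian (2026) still needs $R(f'')<\infty$. Unrestricted cross-validation is asymptotically optimal for bounded densities (Stone, 1984; see van Es, 1992, for nonsmooth cases), but for smooth ones its relative rate is only $n^{-1/10}$ (Hall and Marron, 1987). Oracle inequalities such as those of Dalelane (2005) and Lerasle, Magalhães and Reynaud-Bouret (2016) compare a selector with the best member of a given family. They do not say whether the plug-in family has a good member.

We show that, for $\nu=2$, it has one whenever $R(f)<\infty$ and enough stages are allowed. For $K=\phi$ the loss against the best of all bandwidths is asymptotically below 6%, and some loss is unavoidable. The main tool is an interlacing property of the pilot bandwidths of the $\ell$-stage and $(\ell+1)$-stage procedures.

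Section 2 describes the family of plug-in bandwidths. Section 3 treats the data-based choice and contains the main result, Theorem 4. Examples are given in Section 4 and proofs in Section 5.

## 2. Behaviour of multistage plug-in bandwidths when many stages are allowed

The following conditions are assumed throughout.

**(F)** $R(f)<\infty$.

**(K)** $K$ is a symmetric, continuously differentiable density with finite fourth moment, and $xK'(x)$ is bounded and integrable.

**(S)** $\hat\sigma>0$, and $\mathrm P(\underline\sigma\le\hat\sigma\le\bar\sigma)\to1$ for some constants $0<\underline\sigma<\bar\sigma<\infty$.

Without (F) the ISE is infinite. Condition (K) covers $\phi$ and the kernels in Theorem 2 of Chacón and Tenreiro. The sample interquartile range satisfies (S) for every density, and the sample standard deviation does so when the variance is finite.

For smooth densities two stages suffice. We quote the relevant result as it is stated in Chacón and Tenreiro (2008, Theorem 1).

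**Theorem 1** (Tenreiro, 2003)**.** *Let $f$ have bounded derivatives up to order $4+2\nu$, and let $\hat\sigma-\sigma_f=O_P(n^{-1/2})$ for some $\sigma_f>0$. Then $\hat h_{\mathrm{PI},2}/h_0-1$ is $O_P(n^{-5/14})$ if $\nu=2$, and $O_P(n^{-1/2})$ if $\nu\ge4$.*

In the rest of this section $\nu=2$. We define $\hat g_{2,\ell}$ by (1) with $r=2$, so that $\hat h_{\mathrm{PI},\ell}$ is a constant multiple of $\hat g_{2,\ell}$.

For a rough density, a few stages oversmooth and very many undersmooth. The difficulty is that one additional stage might jump over all the good bandwidths, since a step of (1) can greatly amplify a small change in its input. The next lemma limits such jumps: after rescaling, the longer procedure is never more than two steps ahead of the shorter one.

**Lemma 1.** *With probability tending to one, simultaneously for all $9\le\ell\le n^{1/3}$,*

$$\frac{\hat g_{r+4,\ell+1}^2}{r+5}\ge\frac{\hat g_{r,\ell}^2}{r+1}\quad\text{for } r=18,20,\dots,2\ell,\qquad\text{and}\qquad \hat g_{6,\ell+1}^2\ge1.16\,\hat g_{2,\ell}^2 .$$

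For $\mathrm L\in\{0,1,\dots,\infty\}$, we measure the cost of using only plug-in bandwidths by

$$\mathcal R_n(\mathrm L)=\frac{\inf_{0\le\ell\le\mathrm L}\mathrm{ISE}(\hat h_{\mathrm{PI},\ell})}{\inf_{h>0}\mathrm{ISE}(h)},$$

where $\ell$ is always finite. Let $\chi$ be the characteristic function of $f$, and put $U(T)=\int_0^Tt^4|\chi(t)|^2dt$. We say that $f$ has *roughness index* $\alpha\in(0,4)$ if $U(xT)/U(T)\to x^\alpha$ as $T\to\infty$, for every $x>0$.

**Theorem 2.** *Let $\nu=2$ and $n^\delta\le\mathrm L_n\le\infty$ for some $\delta>0$.*

a) *There is a constant $C_K$, depending only on $K$, such that $\mathcal R_n(\mathrm L_n)\le C_K+o_P(1)$ for every square integrable density. One may take $C_\phi=1.059$.*

b) *If $R(f'')<\infty$, or if $f$ has a roughness index, then $\mathcal R_n(\mathrm L_n)\to1$ in probability.*

c) *If $f$ has a roughness index, then $\mathcal R_n(\mathrm L)\to\infty$ in probability for every fixed finite $\mathrm L$.*

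Part b) does not extend to all densities.

**Theorem 3.** *Let $\nu=2$ and $K=\phi$, and let $\hat\sigma$ be the sample standard deviation. There exist a bounded continuous density with finite moments of all orders, a number $\varepsilon>0$ and sample sizes $n_k\to\infty$ such that*

$$\mathrm P\{\mathcal R_{n_k}(\infty)\ge1+\varepsilon\}\to1 .$$

## 3. Data-based choice among an unbounded number of stages

The cross-validation criterion of Rudemo (1982) and Bowman (1984) is

$$\mathrm{CV}(h)=R(f_{nh})-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Let $\hat\ell\le\mathrm L_n$ be any measurable choice satisfying

$$\mathrm{CV}(\hat h_{\mathrm{PI},\hat\ell})\le\inf_{0\le\ell\le\mathrm L_n}\mathrm{CV}(\hat h_{\mathrm{PI},\ell})+n^{-1}.\tag{2}$$

The exact minimizer used by Chacón and Tenreiro is one such choice. The slack $n^{-1}$ only ensures that a choice exists when $\mathrm L_n=\infty$, as CV is bounded below for a sample without ties.

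**Theorem 4.** *Assume* (F), (K) *and* (S).

a) *For every $\nu$ and every sequence $0\le\mathrm L_n\le\infty$,*

$$\frac{\mathrm{ISE}(\hat h_{\mathrm{PI},\hat\ell})}{\inf_{0\le\ell\le\mathrm L_n}\mathrm{ISE}(\hat h_{\mathrm{PI},\ell})}\xrightarrow{P}1 .$$

b) *If $\nu=2$ and $\mathrm L_n\ge n^\delta$ for some $\delta>0$, then*

$$\frac{\mathrm{ISE}(\hat h_{\mathrm{PI},\hat\ell})}{\inf_{h>0}\mathrm{ISE}(h)}\le C_K+o_P(1).$$

*In particular, for $K=\phi$ this ratio is at most $1.06$ with probability tending to one.*

c) *Under the conditions of* b)*, the ratio tends to one in probability if $R(f'')<\infty$ or if $f$ has a roughness index.*

Part a) contains Theorem 2 of Chacón and Tenreiro. It follows from a uniform approximation of the kind introduced by Stone (1984) and uses nothing specific to plug-in bandwidths. The substance of the theorem lies in b) and c). By Theorem 2 c), neither holds with a fixed bound on the number of stages. By Theorem 3, no rule for choosing $\ell$ can replace $1.06$ by $1+o_P(1)$.

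Allowing many stages need not slow the convergence at smooth densities. In the spirit of the one-standard-error rule of Breiman *et al.* (1984), we keep two stages unless cross-validation clearly prefers another number. For $\mathrm L_n\ge2$ define

$$\tilde\ell=\begin{cases}2&\text{if }\ \mathrm{CV}(\hat h_{\mathrm{PI},2})\le\mathrm{CV}(\hat h_{\mathrm{PI},\hat\ell})+(n\hat h_{\mathrm{PI},2}\log n)^{-1},\\ \hat\ell&\text{otherwise.}\end{cases}$$

**Theorem 5.** *Theorem 4 remains true with $\tilde\ell$ in place of $\hat\ell$. Under the conditions of Theorem 1, and for any $2\le\mathrm L_n\le\infty$, we also have $\mathrm P(\tilde\ell=2)\to1$. Hence $\hat h_{\mathrm{PI},\tilde\ell}/h_0-1$ is then $O_P(n^{-5/14})$ if $\nu=2$, and $O_P(n^{-1/2})$ if $\nu\ge4$.*

Theorem 3 of Chacón and Tenreiro gives the rates $n^{-2/7}$ for $\nu=2$ and $n^{-4/9}$ for $\nu=4$, which, as they note, improve if $\ell=1$ is excluded. It assumes a fixed $\mathrm L$, bounded derivatives up to order $4+\mathrm L\nu$, and inequalities between the functionals of $f$ and those of the reference density. Theorem 5 needs no bound on the number of stages and no such inequalities, and its smoothness requirement does not depend on $\mathrm L_n$.

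## 4. Examples

The gamma density with shape $a$ has $|\chi(t)|^2=(1+t^2)^{-a}$. For $1/2<a<5/2$ its roughness index is $5-2a$. This range includes the exponential density and some unbounded densities. The uniform density has index 3, and the Laplace and triangular densities have index 1. In all these cases, with $\nu=2$, the cross-validated stage has asymptotic efficiency zero under a fixed bound $\mathrm L$, and asymptotic efficiency one when $\mathrm L_n\ge n^\delta$.

Theorem 4 b) also applies when the characteristic function behaves irregularly, as it does for the density proportional to $\phi(x)\{1+\sum_{j\ge1}2^{-j}\cos(3^jx)\}$. Finite normal mixtures satisfy the smoothness condition of Theorem 5.

These statements are asymptotic for a fixed $f$, and we report no simulations. For Gaussian kernels, Theorems 2 and 3 place the best universal constant in $(1,1.059]$. We have not determined its exact value.

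## 5. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

Put $M_K(h)=R(K_h*f-f)+R(K)/(nh)$. For $K=\phi$ write $M_\phi=M=B+V$, where

$$B(h)=\frac1\pi\int_0^\infty(1-e^{-h^2t^2/2})^2|\chi(t)|^2dt,\qquad V(h)=\frac1{2\sqrt\pi\,nh}.$$

The Fourier transform $\hat K$ satisfies $1-\hat K(t)\asymp\min(1,t^2)$ and $|t\hat K'(t)|\le C\min(1,t^2)$. Hence, with $\theta=c_1(2\sqrt\pi)^{1/5}$ and constants depending only on $K$,

$$M_K(\theta h)\asymp M_K(h)\asymp M(h),\qquad |hM_K'(h)|\le CM_K(h).\tag{3}$$

For large $n$, $M$ has a global minimizer $h_n$. Since $M(h_n)\to0$, we have $h_n\to0$ and $nh_n\to\infty$. Moreover,

$$\frac{B'(h)}{h^3}=\frac1\pi\int_0^\infty t^4q\Big(\frac{h^2t^2}2\Big)|\chi(t)|^2dt,\quad q(z)=\int_1^2e^{-sz}ds,\qquad h_nB'(h_n)=V(h_n).\tag{4}$$

It follows that $h_n=O(n^{-1/5})$ and $M(h_n)\ge cn^{-4/5}$.

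As $q$ decreases, $B$ is a concave function of $h^4$, so $B(\rho h_n)\le B(h_n)+V(h_n)(\rho^4-1)/4$. Taking $\rho=0$ gives $V(h_n)\le\frac45M(h_n)$, and therefore

$$M(\rho h_n)\le\tfrac15(\rho^4+4/\rho)\,M(h_n),\qquad\rho>0.\tag{5}$$

The next lemma is a version of Stone's approximation. We include a proof because $f$ may be unbounded.

**Lemma 2.** *There is a random variable $Z_n$, not depending on $h$, such that*

$$\sup_{h>0}\frac{|\mathrm{ISE}(h)-M_K(h)|+|\mathrm{CV}(h)-Z_n-M_K(h)|}{M_K(h)}=O_P(n^{-1/20}).$$

*Proof:* Put $\bar f_h=K_h*f$, $N=K*K$ and $\Lambda(b)=n^{-1}\sum_ib(X_i)-\int bf$. For even $W$, let $Q(W)$ be the average over $i\neq j$ of

$$W(X_i-X_j)-W*f(X_i)-W*f(X_j)+\textstyle\int(W*f)f.$$

Direct expansion gives

$$\mathrm{ISE}(h)-M_K(h)=2\Lambda(K_h*(\bar f_h-f))+\tfrac{n-1}nQ(N_h)+r_n(h),$$

$$\mathrm{CV}(h)-\mathrm{ISE}(h)+R(f)=-2\Lambda(\bar f_h)-2Q(K_h),$$

where $|r_n(h)|\le3\|N_h*f\|_\infty/n\le C\{V(h)/n\}^{1/2}\le Cn^{-1/10}M(h)$.

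Take $Z_n=-R(f)-2\Lambda(\bar f_{h_n})$. Let $Z(h)$ be any of $Q(K_h)$, $Q(N_h)$, $\Lambda(K_h*(\bar f_h-f))$ and $\Lambda(\bar f_h-\bar f_{h_n})$. By (K), the variable $sZ'(s)$ has one of the following two forms, and so does $Z(s)$ at $s=h_n$.

The first form is $Q(W_s)$ with a fixed $W\in L^2$. Its second moment is at most $2R(f)R(W)/\{n(n-1)s\}$.

The second form is $\Lambda(b)$, where $|\hat b(t)|\le\min(1,s^2t^2)\,w(st)\,|\chi(t)|$ for a fixed $w\in L^2\cap L^\infty$. Here $\|b\|_2^2\le CB(s)$ and, by the Cauchy–Schwarz inequality, $\|b\|_\infty^2\le CB(s)/s$. Thus

$$\mathbb E\Lambda(b)^2\le n^{-1}\|f\|_2\|b\|_2\|b\|_\infty\le Cn^{-1}s^{-1/2}B(s).$$

In both cases the first absolute moment is at most $Cn^{-1/4}V(s)^{1/4}M(s)^{1/2}$.

Since $B$ increases and $V$ decreases, $M(s)\le2M(h)$ for $s$ between $h_n$ and $h$. Consequently

$$\sup_h\frac{|Z(h)|}{M(h)}\le\frac{|Z(h_n)|}{M(h_n)}+2\int_0^\infty\frac{|sZ'(s)|}{M(s)}\frac{ds}s .$$

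Using $M(s)\ge\max\{V(s),M(h_n)\}$, the right side has expectation at most $C\{nM(h_n)\}^{-1/4}=O(n^{-1/20})$. The lemma follows from (3). □

**The pilot recursion.** Until the end of the proof of Theorem 3 we take $\nu=2$. We work with the empirical characteristic function $\chi_n$, as in Chiu (1991), and view (1) as a composition of maps, as in Chacón and Tenreiro (2008) and Botev, Grotowski and Kroese (2010).

To a derivative order $r$ and a bandwidth $g$ we attach the *level* $p=(r+1)/2$ and the *position* $v=\log(2p/g^2)$. Levels are half-integers. Let $\Gamma_p$ be a gamma variable with shape $p$ and unit scale. The density of $\log(\Gamma_p/p)$ is

$$\gamma_p(x)=\gamma_p(0)\exp\{p(1+x-e^x)\},\qquad\gamma_p(0)=p^pe^{-p}/\Gamma(p)\asymp\sqrt p .$$

For $p\ge5/2$ define

$$\hat S_p(v)=\int n|\chi_n(e^{u/2})|^2\gamma_p(u-v)\,du,$$

$$S_p(v)=\mathbb E\hat S_p(v)=1+(n-1)\int|\chi(e^{u/2})|^2\gamma_p(u-v)\,du .$$

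By Fourier inversion,

$$|\hat\psi_r(g)|=\frac1\pi\int_0^\infty t^re^{-g^2t^2/2}|\chi_n(t)|^2dt=\frac{(r-1)!!}{\sqrt{2\pi}\,ng^{r+1}}\,\hat S_p(v).$$

Thus (1) becomes $v_{p-1}=\hat F_p(v_p)$, where

$$\hat F_p(v)=v+d_p+\frac{\log\hat S_p(v)}p,\qquad d_p=\frac{\log(p-1)}p+\log\Big(1-\frac1p\Big).\tag{6}$$

Let $F_p$ be the same map with $S_p$ in place of $\hat S_p$. Both maps are strictly increasing, because $e^{pv}\gamma_p(u-v)$ increases with $v$. This monotonicity also underlies Lemma 1 of Chacón and Tenreiro.

For $\ell\ge1$, we call the sequence of positions of the $\ell$-stage procedure *run $\ell$*. It starts at level $\bar p=\ell+3/2$, from

$$v_{\bar p}=\log(\bar p/\hat\sigma^2)+\frac{\log(n\bar p)}{\bar p+1},\tag{7}$$

and it ends at level $3/2$. Writing $\hat h_{\mathrm{PI},\ell}=\theta\hat h_\ell$, we have

$$\hat h_\ell^2=2^{-3/5}\hat g_{2,\ell}^2=3\cdot2^{-3/5}e^{-v_{3/2}}.\tag{8}$$

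Note that $\theta=1$ when $K=\phi$.

**Lemma 3.** *There is a constant $v_*$ with the following properties.*

a) *W.h.p., all positions of all runs are at least $v_*$.*

b) *For each fixed $p$, $\sup_{v\ge v_*}|\hat S_p(v)/S_p(v)-1|\to0$ in probability.*

c) *W.h.p., $(p-1)\hat S_p(v)\ge p^{1/5}$ for all $v\ge v_*$ and $5/2\le p\le\sqrt n$.*

*Proof:* a) Choose $t_0>0$ such that w.h.p. $|\chi_n|\ge1/2$ on $[0,t_0]$, and put $v_*=\min\{\log(t_0^2/2),-2\log\bar\sigma\}$. Since $\mathrm P(\Gamma_p\le2p)\ge1/2$, we have w.h.p. $\hat S_p(v_*)\ge n/8$ for all $p$, and hence $\hat F_p(v_*)\ge v_*$. The claim follows from (7), (S) and monotonicity.

b) We begin with a variance bound. Let $m$ be a density on $(0,\infty)$, and put

$$T=\int n|\chi_n|^2m,\qquad w(x)=\int\cos(tx)m(t)\,dt,\qquad\eta^2=\mathbb Ew(X_1-X_2)^2 .$$

Then $T=1+n^{-1}\sum_{i\ne j}w(X_i-X_j)$. The kernel $w(x-y)$ defines a positive semidefinite operator $\mathcal W$ on $L^2(f\,dx)$ of norm at most $\eta$. Hence $\|\mathcal W1\|^2\le\eta\langle\mathcal W1,1\rangle$. The variance formula for U-statistics and Plancherel's identity now give

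$$\operatorname{Var}T\le4\eta(\mathbb ET-1)+2\eta^2\le4\eta\,\mathbb ET,\qquad\eta^2\le\min\{1,\pi R(f)R(m)\}.\tag{9}$$

Fix $p=(r+1)/2$ and $\epsilon>0$. The range $v\ge v_*$ corresponds to a range $0<g\le G$, on which $\max(1,cng^{r+1})\le S_p\le n$. Starting at $G$, take a decreasing grid along which $\mathbb E|\hat\psi_r(g)|$ grows by successive factors $1+\epsilon$. Each interval $[g/2,g]$ contains $O(\log n)$ grid points.

By (9), a relative error above $\epsilon$ at a grid point $g$ has probability at most $Cg^{1/2}/\max(1,ng^{r+1})$. The sum over the grid is $O(n^{-1/(2r+2)}\log n)$. Both $|\hat\psi_r|$ and its mean are monotone in $g$, so b) follows.

c) Let $T_{jk}$ be the average of $n|\chi_n|^2$ over $[j2^k,(j+1)2^k]$, for integers $j\ge1$ and $k$ with $j2^k\ge t_*:=e^{v_*/2}$. By (9), $\mathrm P(T_{jk}<1/2)\le C2^{-k/2}$.

The covariance matrix of $(\cos tX_1,\sin tX_1)$ is continuous in $t$, is positive definite for $t>0$, and tends to half the identity as $t\to\infty$. It is therefore uniformly nondegenerate for $t\ge t_*$. We use the Berry–Esseen theorem for convex sets (Bentkus, 2003): for a normalized sum of $n$ independent copies of a standardized planar vector $Y$, the normal approximation errs by at most $C\,\mathbb E|Y|^3n^{-1/2}$ on any convex set. Applied to discs, it gives

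$$\mathrm P\{n|\chi_n(t)|^2<2y\}\le C(y+n^{-1/2}),\qquad t\ge t_*,\ y>0 .$$

If $T_{jk}<y$, then $n|\chi_n|^2<2y$ on at least half of the interval. Markov's inequality and Fubini's theorem thus give $\mathrm P(T_{jk}<y)\le C(y+n^{-1/2})$.

Fix $0<\epsilon\le1/2$. For large $n$, the probability that $T_{jk}<\epsilon j^{-3/2}$ for some admissible $(j,k)$ with $j\le8n^{1/4}$ is at most

$$C\sum_{j\ge1}\ \sum_{k:\,j2^k\ge t_*}\min(2^{-k/2},\epsilon j^{-3/2}).$$

The inner sum is $O(j^{-3/2}\log(2j))$. By dominated convergence, the double sum tends to zero with $\epsilon$.

The density of $(\Gamma_p/p)^{1/2}$ is at least $c\sqrt p$ on $[1,1+p^{-1/2}]$. Hence $\hat S_p(v)$ is at least $c$ times the average of $n|\chi_n|^2$ over $[e^{v/2},e^{v/2}(1+p^{-1/2})]$. This interval contains a dyadic interval of at least a quarter of its length, whose index satisfies $j\le8\sqrt p$. Outside the exceptional event we therefore have $\hat S_p(v)\ge c\epsilon p^{-3/4}$ for all $v\ge v_*$ and $p\le\sqrt n$.

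This proves the required inequality for all $p$ above a constant depending on $\epsilon$. The finitely many other levels are covered by b), since $S_p\ge1$ and $p-1>p^{1/5}$. Letting $\epsilon\to0$ completes the proof. □

By Lemma 3 c), w.h.p.

$$\hat F_p(v)-v\ge\frac{\log p}{5p}-\frac1{p-1}\qquad(v\ge v_*,\ p\le\sqrt n).\tag{10}$$

We may assume $\delta\le1/3$ in Theorem 2. Summing (10) shows that run $\lfloor n^\delta\rfloor$ ends w.h.p. above $c\log^2n$. Since $nh_n\to\infty$,

$$\hat h_{\lfloor n^\delta\rfloor}/h_n\xrightarrow{P}0.\tag{11}$$

*Proof of Lemma 1:* We first show that w.h.p., for all $v\ge v_*$ and $21/2\le p\le\sqrt n$,

$$\hat F_{p+2}(v)\le\hat F_p(v),\qquad\hat F_p(v)\ge v+\log(1+1/p).\tag{12}$$

The inequality $\log p-\Gamma'(p)/\Gamma(p)<1/p$ shows that $\gamma_p(0)/p$ decreases in $p$. As $1+x-e^x\le0$, it follows that

$$\gamma_{p+2}\le\frac{p+2}p\,\gamma_p.\tag{13}$$

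Put $Y_p=\log\{(p-1)\hat S_p(v)\}$. By (13), $Y_{p+2}\le Y_p+4/(p-1)$. Then (6) gives

$$\hat F_p(v)-\hat F_{p+2}(v)\ge\frac{2Y_p}{p(p+2)}-\frac6{(p-1)(p+2)},$$

$$\hat F_p(v)-v-\log\Big(1+\frac1p\Big)\ge\frac{Y_p}p-\frac2{p-1}.$$

Both bounds are nonnegative when $Y_p\ge5$. By Lemma 3 c), this settles all $p$ above an absolute constant.

For the finitely many remaining levels, Lemma 3 b) shows that it is enough to prove (12) for $F_p$, with a positive margin independent of $v$ and $n$. By (13) and Bernoulli's inequality,

$$S_{p+2}\le1+\frac{p+2}p(S_p-1)\le S_p^{(p+2)/p}.$$

Hence $F_p-F_{p+2}\ge d_p-d_{p+2}$. Also $F_p(v)\ge v+d_p$. For real $p\ge21/2$ we have $\log(p-1)>2p/(p-1)$. This implies both that $d_p$ has negative derivative and that $d_p>\log(1+1/p)$, so (12) is proved.

Let $(v_p)$ be run $\ell$, starting at level $\bar p$, and let $(v'_p)$ be run $\ell+1$. The last term of (7) decreases in $\bar p$, so

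$$v'_{\bar p+1}\le v_{\bar p}+\log(1+1/\bar p)\le v_{\bar p-1}.$$

If $v'_{p+2}\le v_p$ and $p\ge21/2$, then

$$v'_{p+1}=\hat F_{p+2}(v'_{p+2})\le\hat F_{p+2}(v_p)\le\hat F_p(v_p)=v_{p-1}.$$

By induction,

$$v'_{p+2}\le v_p\qquad(19/2\le p\le\bar p-1),\tag{14}$$

which is the first assertion.

Eight steps remain. For $1<\lambda\le(p+2)/p$ put $\tau=\log\{(p+2)/(p\lambda)\}\ge0$. With $r=2p-1$, the inequality $\hat g^2_{r+4,\ell+1}\ge\lambda\hat g^2_{r,\ell}$ is equivalent to $v'_{p+2}\le v_p+\tau$. Maximizing the ratio of the two densities gives

$$\gamma_{p+2}(x-\tau)\le\kappa\,\frac{p+2}p\,\gamma_p(x),\qquad\kappa=\frac{4\lambda^{p+2}}{e^2(\lambda-1)^2(p+1)(p+2)}.$$

Bernoulli's inequality then yields $S_{p+2}(v+\tau)\le\max(1,\kappa)S_p(v)^{(p+2)/p}$. By monotonicity, (6) and Lemma 3 b), the inequality $\hat g^2_{r+4,\ell+1}\ge\lambda\hat g^2_{r,\ell}$ therefore implies

$$\hat g^2_{r+2,\ell+1}\ge\{\lambda^+-o_P(1)\}\,\hat g^2_{r-2,\ell},\qquad\lambda^+=\frac{\lambda\,(p-1)^{1/p}}{\{(p+1)\max(1,\kappa)\}^{1/(p+2)}},$$

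uniformly in $\ell$. By (14) we may start at $p=19/2$ with $\lambda=1.21<23/19$. Evaluating the two formulas gives the following bounds.

| $p$ | 19/2 | 17/2 | 15/2 | 13/2 | 11/2 | 9/2 | 7/2 | 5/2 |
|---|---|---|---|---|---|---|---|---|
| $\lambda$ | 1.21 | 1.23 | 1.25 | 1.28 | 1.31 | 1.34 | 1.36 | 1.34 |
| $\kappa<$ | 0.92 | 0.91 | 0.90 | 0.89 | 0.88 | 0.88 | 0.92 | 1.11 |
| $\lambda^+>$ | 1.235 | 1.258 | 1.2807 | 1.312 | 1.341 | 1.361 | 1.344 | 1.165 |

Each $\lambda^+$ strictly exceeds the next $\lambda$, and the last one exceeds $1.16$. □

*Proof of Theorem 2:* a) Jensen's inequality gives $q(z)\ge e^{-3z/2}$, so (4) implies

$$\frac1\pi\int_0^\infty t^4e^{-3h_n^2t^2/4}|\chi(t)|^2dt\le\frac1{2\sqrt\pi\,nh_n^5}.$$

Define $\Psi_r(x)=2\sqrt\pi\,nh_n^{r+1}|\hat\psi_r(\sqrt x\,h_n)|$, a decreasing function of $x$. For fixed $x>3/2$ and even $r\ge4$, maximizing $t^{r-4}e^{-(x-3/2)h_n^2t^2/2}$ and using Lemma 3 b) gives

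$$\Psi_r(x)\le\frac{\sqrt2\,(r-1)!!}{x^{(r+1)/2}}+\Big(\frac{r-4}{e(x-3/2)}\Big)^{(r-4)/2}+o_P(1),\tag{15}$$

where the second term is $1$ for $r=4$. In terms of $x_r=\hat g_{r,\ell}^2/h_n^2$, the recursion reads

$$x_{r-2}^{(r+1)/2}=\frac{2\sqrt2\,(r-3)!!}{\Psi_r(x_r)},\qquad\Big(\frac{\hat h_\ell}{h_n}\Big)^5=\frac1{\Psi_4(x_4)}.\tag{16}$$

Let $\ell^*$ be the first $\ell\ge9$ with $\hat h_\ell\le1.17h_n$. By (11), w.h.p. $\ell^*\le n^\delta$. We claim that w.h.p. run $\ell^*$ has $x_6\ge2.4$.

If $\ell^*>9$, then $\hat h_{\ell^*-1}>1.17h_n$, and Lemma 1 and (8) give

$$x_6\ge1.16\cdot2^{3/5}\cdot1.17^2>2.4 .$$

For run 9 we have $x_{20}\to\infty$ in probability, by (7) and $h_n=O(n^{-1/5})$. By (15) and (16), $x_r\to\infty$ implies $x_{r-2}\to\infty$ whenever $r\ge6$. Hence $x_6\to\infty$ for that run, and the claim follows.

Now (15) gives w.h.p. $\Psi_6(2.4)<1.81$ and $\Psi_4(1.55)<2.42$. For run $\ell^*$, (16) yields first

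$$x_4\ge(6\sqrt2/1.81)^{2/7}>1.55,$$

and then $\hat h_{\ell^*}/h_n\ge2.42^{-1/5}>0.83$. Thus w.h.p.

$$0.83\le\hat h_{\ell^*}/h_n\le1.17 .$$

On this interval $(\rho^4+4/\rho)/5<1.059$. For $K=\phi$ the result follows from (5) and Lemma 2. For general $K$ use (3) as well.

b) and c) Suppose first that $R(f'')<\infty$. W.h.p. $\hat g_{4,1}\asymp n^{-1/7}$, so Lemma 3 b) gives $\hat\psi_4(\hat g_{4,1})\to R(f'')$ in probability. By dominated convergence, $R(K_h*f-f)\sim\mu_2(K)^2R(f'')h^4/4$ as $h\to0$. Hence $M_K(\hat h_{\mathrm{PI},1})/\inf M_K\to1$ in probability, and Lemma 2 applies.

Now let $f$ have roughness index $\alpha$, and put $\beta=(5-\alpha)/2\in(1/2,5/2)$. Integration by parts and Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give, as $h\to0$,

$$B(h)\asymp h^4U(1/h),\qquad\int w(ht)\,dU(t)\sim U(1/h)\int_0^\infty w(y)\,\alpha y^{\alpha-1}dy,$$

for $w(y)=q(y^2/2)$ and for $w(y)=y^{2j}e^{-sy^2}$ with $j=0,1,\dots$ and $s>0$. By (4), $nh_n^5U(1/h_n)$ has a finite positive limit.

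Consequently $M(h_n)\le CV(h_n)$, and $\liminf_nB(\rho h_n)/V(h_n)\ge c\rho^{4-\alpha}$ for each $\rho>0$. Since $B$ and $V$ are monotone,

$$M(h)/M(h_n)\to\infty\quad\text{whenever}\quad|\log(h/h_n)|\to\infty.\tag{17}$$

Measure positions from the origin $-2\log h_n$. By the same asymptotics and Lemma 3 b), each $\hat F_p$ converges in probability, locally uniformly, to

$$\bar F_p(v)=v+d_p+p^{-1}\log(1+A_pe^{-\beta v}),$$

where $A_p=A\,\mathbb E(\Gamma_p/p)^{-\beta}$ for a constant $A>0$. Note that $A_p\to A$ as $p\to\infty$. As $\beta<p$, each $\bar F_p$ is an increasing homeomorphism of the line.

We have $nh_n^5\to0$, so $\hat h_0/h_n\to\infty$ in probability. The starting position of any fixed run tends to $-\infty$, and hence so does its final position. Thus $\hat h_\ell/h_n\to\infty$ in probability for every fixed $\ell$. With (17), (3) and Lemma 2, this proves c).

For b), fix $y<z$, and let $y_p<z_p$ be their preimages under $\bar F_{5/2}\circ\dots\circ\bar F_p$. We claim that

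$$y_p<z_{p+2}\quad\text{for some }p\ge19/2.\tag{18}$$

Suppose not. Then $\Delta_p:=z_p-y_p\le z_p-z_{p+2}$ for all such $p$. With $m_p=\max(-z_p,0)$ we have

$$z_{p-1}-z_p\le(\beta m_p+C\log p)/p .$$

Hence $(1-\beta/p)m_p\le m_{p-1}+Cp^{-1}\log p$. This gives $m_p=O(p^\beta)$, and then $\Delta_p=O(p^{\beta-1})$.

On the other hand, $\bar F_p'\le1$ gives $z_p-z_{p+2}\ge\Delta_p\ge z-y$. So $z_p\le-cp$ for large $p$, and $\bar F_p'\le1-\beta/p+O(e^{-cp})$ on $[y_p,z_p]$. Multiplying these bounds gives $\Delta_p\ge cp^\beta$. This contradiction proves (18).

Fix $p$ as in (18) and $\epsilon>0$, and consider the runs that start at level $p+1$ or higher. W.h.p., each of them that ends below $y-\epsilon$ has $v_p<y_p$. Likewise, each that ends above $z+\epsilon$ and passes through level $p+2$ has $v_{p+2}>z_{p+2}$. By (14) and (18), for $\ell\le n^\delta$ it is therefore impossible that run $\ell$ ends below $y-\epsilon$ and run $\ell+1$ above $z+\epsilon$.

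W.h.p. the first of these runs ends below $y-\epsilon$, while run $\lfloor n^\delta\rfloor$ ends above $z+\epsilon$ by (11). Some intermediate run must end in $[y-\epsilon,z+\epsilon]$. Hence $\{\hat h_\ell/h_n:\ell\le\mathrm L_n\}$ becomes dense, in probability, in every compact subset of $(0,\infty)$.

By (3) and (17), the minimizers of $M_K$ are within a bounded factor of $h_n$. The derivative bound in (3) and Lemma 2 now prove b). □

*Proof of Theorem 3:* We construct a characteristic function with gaps that keep the shorter runs apart from the longer ones. The optimal bandwidth is then placed between the two groups.

Fix a symmetric Schwartz density $f_0$ with $f_0(0)>0$ whose characteristic function $\chi_0$ vanishes outside $[-1/2,1/2]$. Let $\sigma$ be its standard deviation. Let $D_0>8$ be a constant, depending only on $f_0$, that is large enough for Step 3.

*Step 1: a limit model.* For a level $p_0>12$ and for $D\ge D_0$, put

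$$E=[-p_0D_0,\infty)\cup\bigcup_{p\ge p_0}[-pD-1,-pD+1],$$

where the union is over levels. Define

$$\bar F_p(v)=v+d_p+\frac1p\log\Big(1+\int_Ee^{-3u/2}\gamma_p(u-v)\,du\Big),$$

$$\bar M(h)=\frac1\pi\int_0^\infty(1-e^{-h^2t^2/2})^2\,t^{-3}\,1_E(2\log t)\,dt+\frac1{2\sqrt\pi\,h}.$$

Let $H(v)$ be the bandwidth that (8) assigns to the final position $\bar F_{5/2}\circ\dots\circ\bar F_{p_0}(v)$. It is continuous in $(v,D)$ and strictly decreasing in $v$.

As $p_0\to\infty$, $\bar M$ converges with two derivatives to a function $ch^2+1/(2\sqrt\pi h)$, which has positive second derivative. The convergence is locally uniform in $h$ and uniform in $D$. The two terms of $\bar M$ are monotone, which confines its minimizers to a fixed compact subset of $(0,\infty)$. Thus, for large $p_0$, $\bar M$ has a unique minimizer $h_D$, which lies in that set and is continuous in $D$.

The integral in $\bar F_p$ is at most $Ce^{-3v/2}$. Hence $\bar F_p(v)\to-\infty$ as $v\to-\infty$, uniformly in $D$. For fixed $p_0$ it follows that $H(-p_0D-1)\to\infty$ as $D\to\infty$.

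Now take $D=D_0$. For $v\ge-p_0D_0-1$ the integral is at least $ce^{-3v/2}$, with $c$ absolute. Since $pd_p\to\infty$, for such $v$ we get

$$\bar F_p(v)\ge\max\{v,(1-3/(2p))v\}$$

at all levels $p$ above an absolute constant. At any such level, the orbit started from $-p_0D_0-1$ at level $p_0$ is therefore at least $-C(p/p_0)^{3/2}p_0D_0$. For fixed $p$ this bound tends to zero as $p_0\to\infty$. The remaining steps add at least $d_{5/2}+\dots+d_p$, which tends to infinity with $p$. Hence $H(-p_0D_0-1)\to0$ as $p_0\to\infty$.

Fix a large $p_0$. By the intermediate value theorem there is $D\ge D_0$ with $H(-p_0D-1)=h_D$. We fix this $D$, and then

$$H(-p_0D)<h_D<H(-p_0D-D/4).\tag{19}$$

*Step 2: the density.* Put $N_0=1$. Choose recursively levels $p_k\ge N_{k-1}^5$, $k\geq1$, so large that the numbers

$$N_k=e^{\xi_k/2},\qquad \xi_k=p_kD+\log(p_k/\sigma^2)+5D/4,$$

increase to infinity. Define

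$$J=\bigcup_{k\ge1}\{s\in(N_{k-1}^2,N_k^2]:2\log(s/N_k)\in E\},$$

$$f(x)=f_0(x)\Big\{1+\frac12\int_Js^{-3/2}\cos(sx)\,ds\Big\}.$$

Then $f$ is continuous, $0\le f\le2f_0$, and $\chi=\chi_0$ on $[-1/2,1/2]$. So $f$ is a density with the same moments as $f_0$, and $\hat\sigma\to\sigma$ in probability.

For $t>1/2$ we have $\chi(t)=\frac14\int_Js^{-3/2}\chi_0(t-s)\,ds$. This vanishes if $[t-\frac12,t+\frac12]$ misses $J$. If that interval lies in $J$, then $|\chi(t)|^2=bt^{-3}\{1+O(1/t)\}$, where $b=\{\pi f_0(0)/2\}^2$.

Take $n=n_k=\lceil N_k^3/b\rceil$ and put $s_k(u)=(n-1)|\chi(N_ke^{u/2})|^2$. Then

$$s_k(u)\le Ce^{-3u/2}\ \text{ for all }u,\qquad s_k(u)\to e^{-3u/2}1_E(u)\ \text{ for almost all }u,$$

with $C$ depending only on $f_0$.

From now on measure positions from the origin $\xi_k$, so that $S_p(v)=1+\int s_k(u)\gamma_p(u-v)\,du$. By dominated convergence and Lemma 3 b), $\hat F_p\to\bar F_p$ in probability for each fixed $p$. Also $nM(h/N_k)/N_k\to\bar M(h)$. Both limits are locally uniform.

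*Step 3: two barriers.* We show that w.h.p., for all $p_0<p\le p_k+2$,

$$\hat F_p(-pD)\ge-(p-1)D,\qquad\hat F_p(-pD-D/4)\le-(p-1)D-D/4.\tag{20}$$

The frequencies $N_ke^{u/2}$ with $u\ge-(p_k+3)D$ are at least of order $\sqrt{p_k}$, which is much larger than $N_{k-1}^2$. So, for large $k$ and all the levels in question:

- $s_k(u)\ge\frac12e^{-3u/2}$ on $[-pD,-pD+\frac12]$;
- $s_k(u)=0$ on $[u_p,-pD-2]$, where $u_p=-(p+1)D+2$.

In the rest of this step the constants depend only on $f_0$. The first property gives $S_p(-pD)\ge ce^{3pD/2}$, and hence

$$F_p(-pD)\ge-(p-1)D+D/2-C.$$

Next let $v=-pD-D/4$ and $y=D/4-2$. By Chernoff's bound, the part of $\int s_k(u)\gamma_p(u-v)\,du$ over $u\ge-pD-2$ is at most

$$Ce^{3(pD+2)/2}e^{p(1+y-e^y)},$$

which is at most $1$ if $D_0$ is large. The part over $u\le u_p$ is at most $C\gamma_p(0)\exp\{p+(p-\frac32)u_p-pv\}$. Since $p>12$,

$$F_p(v)\le\max\{v,(1-3/(2p))u_p\}+C\le-(p-1)D-3D/8+C .$$

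For large $D_0$, (20) therefore holds provided that $\hat S_p\ge S_p/2$ at $-pD$ and $\hat S_p\le e^pS_p$ at $-pD-D/4$. By (9) and Markov's inequality, these conditions fail with probability at most $Ce^{-p}$. For each fixed $p$ the failure probability also tends to zero, by Lemma 3 b). Summing over $p$ proves (20).

*Step 4: no run lies between the barriers.* For the run starting at level $\bar p$, let $\zeta(\bar p)$ be its starting position plus $\bar pD$. By (7),

$$\zeta(\bar p)=\bar pD+\log(\bar p/\hat\sigma^2)+\frac{\log(n\bar p)}{\bar p+1}-\xi_k .$$

Since $(\log n)/p_k\to3D/2$, we have $\zeta(p_k+i)=iD+D/4+o_P(1)$ for each fixed integer $i$. The following statements hold w.h.p.

- *Runs with $\bar p\le p_k-1$ start below $-\bar pD-D/4$.* Replacing $\bar p$ by $p_k$ inside the two logarithms bounds $\zeta$ above by a convex function of $\bar p$. That function equals $-3D/4+o_P(1)$ at $p_k-1$ and tends to $-\infty$ at $5/2$.
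- *Runs with $\bar p\in\{p_k,p_k+1\}$ start above $-\bar pD$.* This is immediate from the expansion of $\zeta$.
- *Runs with $\bar p\ge p_k+2$ lie above $-(p_k+2)D$ at level $p_k+2$.* Their position there is at least $\log(p_k/\hat\sigma^2)-\xi_k=-p_kD-5D/4+o_P(1)$. For $\bar p\le\sqrt n$ this follows from (7), because the increments in (10) are positive at these levels. For $\bar p>\sqrt n$ it follows from Lemma 3 a), because $p_k=O(\log n)$ and the increments between levels $\sqrt n$ and $p_k+2$ add up to at least $c\log^2n$.

By (20) and monotonicity, w.h.p. no run with $\bar p\ge p_0$ lies in $(-p_0D-D/4,-p_0D)$ at level $p_0$. For the finitely many shorter runs the starting position tends to $-\infty$, so $N_k\hat h_\ell\to\infty$ in probability. The same is true for $\ell=0$.

By (19), there is thus a fixed neighbourhood of $h_D$ that w.h.p. contains none of the numbers $N_k\hat h_\ell$, $\ell\ge0$. Outside it, $M(h/N_k)\ge(1+2\varepsilon)M(h_n)$ for some $\varepsilon>0$ and all large $k$. Indeed, on compact sets this follows from the convergence to $\bar M$ and the uniqueness of $h_D$. Elsewhere it follows from the monotonicity of $B$ and $V$, as both terms of $\bar M$ are unbounded. Lemma 2 completes the proof. □

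*Proof of Theorem 4:* Let $\epsilon_n$ be the supremum in Lemma 2. By (2), for every $\ell\le\mathrm L_n$,

$$(1-\epsilon_n)M_K(\hat h_{\mathrm{PI},\hat\ell})\le(1+\epsilon_n)M_K(\hat h_{\mathrm{PI},\ell})+n^{-1}.$$

Since $\inf M_K\ge cn^{-4/5}$, a second use of Lemma 2 gives a). Parts b) and c) follow from a) and Theorem 2. □

*Proof of Theorem 5:* The tolerance in the definition of $\tilde\ell$ is at most $M_K(\hat h_{\mathrm{PI},2})/\{R(K)\log n\}$. The last display therefore holds for $\tilde\ell$, with $1-\epsilon_n-C/\log n$ in place of $1-\epsilon_n$. This proves the first assertion.

Under the conditions of Theorem 1,

$$\frac1\pi\int_0^\infty t^6e^{-g^2t^2/2}|\chi(t)|^2dt=-\int f\,(\phi_g*f^{(6)})\le\|f^{(6)}\|_\infty$$

for all $g>0$, so $\int t^6|\chi|^2<\infty$. Since $\mu_4(K)<\infty$, it follows that

$$M_K(h)=\tfrac14\mu_2(K)^2\psi_4h^4+\frac{R(K)}{nh}+O(h^6).$$

The minimizers of $M_K$ are $O(n^{-1/5})$, and Theorem 1 then gives $M_K(\hat h_{\mathrm{PI},2})-\inf M_K=O_P(n^{-6/5})$. By Lemma 2,

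$$\mathrm{CV}(\hat h_{\mathrm{PI},2})-\inf_{h>0}\mathrm{CV}(h)=O_P(n^{-4/5-1/20}).$$

The tolerance is of the larger order $n^{-4/5}/\log n$. Hence $\mathrm P(\tilde\ell=2)\to1$, and the rates follow from Theorem 1. □
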